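\documentclass[10pt,journal,letterpaper]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Price of Evolutionary Stability in Spectrum Access with Spatial Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We determine, up to a factor of two, how efficient a globally evolutionarily stable spectrum access mechanism can be under spatial reuse. We use a population model with Poisson contention, in which the sets of user classes that can share a channel form an arbitrary downward-closed family. For users with common channel rates, random backoff has a globally evolutionarily stable state in every network if and only if this family is a matroid. For arbitrary families and class-specific rates, we design a priced contention mechanism whose unique equilibrium is globally evolutionarily stable. Its efficiency, measured by weighted proportional fairness against a central scheduler, is at least $\kappa/2-\delta$ for any chosen $\delta>0$, where $\kappa$ is the correlation gap of the family. Conversely, no globally stable mechanism that does not know the rates and gives every contender a positive chance of success can guarantee more than $\kappa$. Neither constant can be improved. When tuned to the load, our mechanism has efficiency tending to one in the many-users regime.
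\end{abstract}

\section{Introduction}

Secondary users who share licensed channels usually choose their channels without a planner. A good access mechanism should lead them to an efficient allocation, and should restore that allocation after any disturbance.

Chen and Huang in \cite{CH} expressed the second requirement as \emph{global evolutionary stability}, meaning that the equilibrium resists mutations of every size. They obtained it for identical users who contend by random backoff in one collision domain. They closed with two questions: how to handle users with different rates on the same channel, and how to design an efficient and evolutionarily stable mechanism with \emph{spatial reuse}.

Much of the work on spatial reuse concerns the existence of pure Nash equilibria. Tekin \emph{et al.} in \cite{Tekin} studied congestion games on graphs. Chen and Huang in \cite{CHreuse,CHspatial} found potential functions for Aloha on undirected graphs, and for random backoff in several special cases. A potential guarantees that improvement paths end. The end point can depend on the starting point, so a disturbance can change the allocation permanently.

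A second line of work reaches efficient allocations through cooperation. Xu \emph{et al.} in \cite{Xu} and Cohen \emph{et al.} in \cite{CNS} used noisy responses to utilities that include the welfare of neighbors. Jiang and Walrand in \cite{JW} maximized network utility on one channel by adaptive carrier sensing. For selfish users with different rates, Yun and Proutiere in \cite{YP} proved that equilibria approach proportional fairness in large populations, but without spatial reuse. To our knowledge, it has not been determined which interference constraints allow global evolutionary stability, or what this stability costs.

In this paper, we answer both questions of \cite{CH} in a population model with Poisson contention and arbitrary interference constraints. The difficulty is as follows. A good frequency plan treats identical channels differently, while a globally stable system cannot prefer a plan to its mirror image. Users then meet on a channel at random, rather than in compatible groups. The loss from replacing a correlated choice by independent choices is known in optimization as the \emph{correlation gap} \cite{ADSY,CVZ}. We show that, up to a factor of two, this is the entire loss. Our contributions are the following.

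\begin{itemize}
\item \emph{Matroid dichotomy}: for users with common rates, random backoff is globally evolutionarily stable in every network exactly when the interference structure is a matroid. For every other structure, there is a network in which no rule that treats identical channels alike is both globally stable and as good as the best fixed frequency plan (Theorem~\ref{thm:matroid}).
\item \emph{A stable mechanism for every structure}: we design a contention rule that does not use the rates. For all class-specific rates, it has a unique equilibrium, which is globally evolutionarily stable (Theorem~\ref{thm:stable}). Its efficiency tends to one as the load grows, if its parameters are tuned to the load (Corollary~\ref{cor:cases}).
\item \emph{Optimal efficiency}: consider rules that do not know the rates and give each contender a positive chance. For every structure, the best efficiency that such a rule can guarantee together with global stability lies between $\kappa/2$ and $\kappa$, where $\kappa$ is the correlation gap. Both constants are sharp (Theorem~\ref{thm:main}).
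\item \emph{Learning without rate information}: under our rule, the mean dynamics of a throughput-based update converge from every positive initial state. From the uniform state, the accumulated mean error is at most $\ln M$ for $M$ channels, whatever the size of the network (Theorem~\ref{thm:learn}).
\end{itemize}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:defs} defines stability and efficiency. Section~\ref{sec:backoff} treats random backoff. Section~\ref{sec:general} presents the general mechanism and its optimality, and Section~\ref{sec:learn} the learning mechanism. Section~\ref{sec:cases} evaluates the bounds in specific networks, and Section~\ref{sec:conc} concludes. All proofs are collected in Section~\ref{sec:app}.

\section{System Model}\label{sec:model}

There are $M$ channels and a set $V$ of $n$ classes of secondary users. The users of a class share a location and have the same rates. Time is slotted.

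\begin{itemize}
\item \emph{Interference Structure}: a family $\I$ of subsets of $V$ lists the \emph{feasible} sets. It contains all singletons and is closed under taking subsets. On each channel, at most one user per class can transmit in a slot, and the transmitting classes must form a feasible set. Conflict graphs and cumulative interference thresholds are special cases. We write $P$ for the convex hull of the indicator vectors of feasible sets.

\item \emph{Rates and Weights}: a class $v$ user who wins channel $m$ receives mean throughput $b_{vm}>0$. This is the idle probability of the channel times the user's mean data rate. Rates are \emph{common} if $b_{vm}=b_m$. Class $v$ also has a public priority weight $\omega_v>0$.

\item \emph{Population State}: each class consists of many users who are independently and occasionally active. Let $d_v\geq0$ be its mean number of active users. Empty classes are disregarded. A \emph{state} is a matrix $x\geq0$ with $\sum_m x_{vm}=d_v$. The numbers of contenders are independent Poisson variables with means $x_{vm}$. We write $x_m$ for the load vector of channel $m$.

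\item \emph{Channel Contention}: for a load vector $z$, let $A(z)$ be the random set of classes that have a contender. A selection procedure picks a feasible subset of $A(z)$, possibly at random, and serves one uniformly chosen contender from each class in it. Its \emph{carried load} $s_v$ is the probability that class $v$ is served. Let $K(z)$ be the set of attainable vectors $s$.

\item \emph{Contention Rule}: a rule assigns to each state $x$ success probabilities $q_{vm}(x)\in(0,1]$ such that $(x_{vm}q_{vm}(x))_{v}\in K(x_m)$ for every $m$. It may depend on the whole state and may differ between channels.
\end{itemize}

The payoff of an active class $v$ user on channel $m$, and the average payoff of the class, are
\[
U_{vm}(x)=b_{vm}q_{vm}(x),\quad R_v(x)=\frac1{d_v}\sum_m x_{vm}U_{vm}(x).
\]

A rule is \emph{rate-blind} if it does not depend on $b$. It is \emph{channel-neutral} if, when all rates are equal, it commutes with permutations of the channels. Our impossibility results each need one of these properties, which exclude a planner who knows the rates and assigns channels by name.

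The basic example is \emph{random backoff}. Each contender draws a backoff $\tau$ uniformly from $\{1/\lambda_{\max},2/\lambda_{\max},\dots,1\}$, or from $[0,1]$ if $\lambda_{\max}=\infty$. Consider a class $v$ contender, and let $H$ be the set of classes of the other contenders whose backoff is at most its own. It wins if $v\notin H$ and $I\cup\{v\}$ is feasible for every feasible $I\subseteq H$. By induction along the backoff order, the winners form a feasible set.

On a conflict graph, this is the backoff rule of \cite{CHspatial}. The success probability is then $g$ of the total load of $v$ and its neighbors, where
\begin{equation}
g(t)=\E[e^{-\tau t}].\label{eq:g}
\end{equation}
This is the Poisson average of the channel grabbing probability in \cite{CH}. For $\lambda_{\max}=\infty$, it equals $(1-e^{-t})/t$.

\section{Evolutionary Stability and Efficiency}\label{sec:defs}

A state is a \emph{Nash equilibrium} if every class uses only channels of maximal payoff. An equilibrium exists whenever the payoffs are continuous \cite{Sandholm}.

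\begin{defn}\label{def:ess}
A Nash equilibrium $x^*$ is a \textbf{globally evolutionarily stable state} (global ESS) if there are numbers $\xi_v>0$ such that
\begin{equation}
\sum_{v}\xi_v\sum_m(x^*_{vm}-x_{vm})U_{vm}(x)>0\label{eq:ess}
\end{equation}
for every state $x$ with $U(x)\neq U(x^*)$.
\end{defn}

This is the multi-population condition of \cite{Taylor,HS}, up to the units of each class and up to mutations that change no payoff. Substituting $x=(1-\epsilon)x^*+\epsilon x'$ shows that the incumbents earn more than the mutants $x'$ in this weighted sense, for every mutation size $\epsilon\in(0,1]$.

If $x$ is a Nash equilibrium, the left side of (\ref{eq:ess}) is at most zero. This gives the following property, which is all that our impossibility proofs use.
\begin{quote}
(U) If a global ESS exists, then all Nash equilibria have the same payoff matrix $U$.
\end{quote}

Our benchmark is a central scheduler. It knows the mean rates, sees which users are active in each slot, and gives each of them at most one channel. Like the users, it does not see instantaneous channel conditions. Its carried loads $s'$ satisfy
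\begin{equation}
s'_m\in P,\qquad \sum_m s'_{vm}\leq d_v,\label{eq:sched}
\end{equation}
and give the throughputs $R'_v=\frac1{d_v}\sum_m b_{vm}s'_{vm}$. A weaker benchmark is a \emph{fixed plan}, which consists of a state $x'$ and carried loads $s'_m\in K(x'_m)$.

\begin{defn}\label{def:eff}
A state with throughputs $R$ is \textbf{$\beta$-efficient} if every central scheduler satisfies
\begin{equation}
\sum_v\omega_vd_v\frac{R'_v}{R_v}\leq\frac1\beta\sum_v\omega_vd_v.\label{eq:eff}
\end{equation}
\end{defn}

For $\beta=1$, this is weighted proportional fairness \cite{KMT}. By Jensen's inequality, a $\beta$-efficient state has at least $\beta$ times the optimal weighted geometric mean of the throughputs.

For $w\geq0$, write $w(I)=\sum_{v\in I}w_v$ and
\[
F_w(z)=\E\max_{I\in\I,\,I\subseteq A(z)}w(I)=\max_{s\in K(z)}w\cdot s.
\]

\begin{defn}\label{def:gap}
The \textbf{correlation gap} of $\I$ is
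\[
\kappa=\inf\left\{\frac{F_w(y)}{w\cdot y}:\ y\in P,\ w\geq0,\ w\cdot y>0\right\}.
\]
\end{defn}

A load $y\in P$ could be carried in full if the contenders arrived in compatible groups. The gap measures how much of it can be carried when they arrive independently. The notion is due to Agrawal \emph{et al.} \cite{ADSY}, and Chekuri \emph{et al.} in \cite{CVZ} related it to contention resolution schemes. Definition~\ref{def:gap} is its Poisson version.

\section{Random Backoff with Spatial Reuse}\label{sec:backoff}

We first ask how far the result of \cite{CH} extends with no change to the contention rule. The family $\I$ is a \emph{matroid} if, whenever $I,I'\in\I$ and $|I|<|I'|$, some element of $I'\setminus I$ can be added to $I$ without losing feasibility.

\begin{thm}\label{thm:matroid}
Fix $\I$ and any $\lambda_{\max}\leq\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\I$ is a matroid.
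\item[(ii)] Random backoff has a global ESS for all $M$, all $d$ and all common rates.
\item[(iii)] For all $M$ and $d$, with $b\equiv1$, some channel-neutral rule has a global ESS whose total throughput equals that of the best fixed plan.
\end{enumerate}
If these hold, random backoff with $\lambda_{\max}=\infty$ is a rule as in (iii). For all common rates, its global ESS has at least half the total throughput of any central scheduler.
\end{thm}

Section~\ref{pf:matroid} contains the proof. The positive part writes the backoff success probabilities as an average of gradients of $F_{\one}$. Dughmi \emph{et al.} in \cite{DRY} proved that this function is concave for matroids, in order to design truthful auctions. Matroids also characterize good behavior in congestion games \cite{ARV,FGHPZ}, but there they describe the strategy sets of the players.

A receiver that decodes any $k$ packets gives a matroid. So does ideal zero-forcing reception, where a set is feasible when its spatial signatures are linearly independent. In contrast, an induced path on three vertices violates the matroid property, which gives the following.

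\begin{cor}
On a conflict graph, random backoff has a global ESS for all $M$, $d$ and common rates if and only if the graph is a disjoint union of cliques.
\end{cor}

Overlapping collision domains therefore require a different contention rule.

\section{Evolutionarily Stable Access under General Interference}\label{sec:general}

\subsection{Priced Contention}

Our rule first admits only a load that can be resolved. It then lets every admitted attempt succeed with the same probability. The second step keeps the combinatorial details of $\I$ out of the payoffs.

Let $Q=\{y\geq0:a_j\cdot y\leq1\text{ for all }j\}$ be a polytope containing $P$, with finitely many vectors $a_j\geq0$. After adding redundant bounds, we may assume that the $a_j$ span $\mathbb{R}^n$. For $L,c>0$, call $(Q,L,c)$ \emph{admissible} if
\[
cy\in K(Ly)\quad\text{for all }y\in Q.
\]
This forces $c\leq L$. Let $\chi=\min\{t:\one\in tP\}$ be the fractional chromatic number of $\I$. In a conflict graph, let $N[v]$ consist of $v$ and its neighbors.

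\begin{lem}\label{lem:adm}
The following triples are admissible:
\begin{enumerate}
\item[(a)] $(P,1,\kappa)$;
\item[(b)] $(P,L,L/(L+\chi))$, for every $L>0$;
\item[(c)] $(Q,2/k,(1-e^{-2})/k)$ with $Q=\{y\geq0:y(N[v])\leq k\ \forall v\}$, for a conflict graph in which no $N[v]$ contains an independent set of size greater than $k$.
\end{enumerate}
\end{lem}

Fix an admissible triple and a tolerance $\eta>0$. Choose $\varepsilon>0$ so that $\varepsilon\sum_ja_{jv}\leq\eta\omega_v$ for all $v$. On $\mathcal{S}=\{s\geq0:a_j\cdot s<c\ \forall j\}$, define the \emph{price}
\begin{equation}
r_v(s)=\frac Lc+\frac{\varepsilon}{\omega_v}\sum_j\frac{a_{jv}}{c-a_j\cdot s}.\label{eq:price}
\end{equation}
No money changes hands. The price is the mean number of tries per success.

\begin{lem}\label{lem:fix}
For every load vector $z\geq0$, the equations
\begin{equation}
s_vr_v(s)=z_v,\quad v\in V,\label{eq:fix}
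\end{equation}
have a unique solution $s(z)\in\mathcal{S}$, and it is smooth in $z$.
\end{lem}

Both lemmas are proved in Section~\ref{pf:lemmas}. \emph{Priced contention} is the rule
\[
q_{vm}(x)=1/r_v(s(x_m)).
\]
It is rate-blind and channel-neutral. Algorithm~\ref{alg:one} implements it: with $y=s(x_m)/c\in Q$, the attempts on channel $m$ are Poisson with mean $Ly$, and admissibility lets us carry exactly $cy=s(x_m)$.

The prices follow the congestion control of Kelly \emph{et al.} \cite{KMT}, and (\ref{eq:fix}) is a window equation as in Mo and Walrand \cite{MW}. Rounding with exactly scaled marginals is an idea of Lavi and Swamy \cite{LS}.

\begin{algorithm}[t]
\caption{Evolutionary Access with Priced Contention}\label{alg:one}
\begin{algorithmic}[1]
\State \textbf{fix} an admissible $(Q,L,c)$, $\eta>0$ and $\alpha\in(0,1]$.
\Loop{ over periods, on each channel $m$ in parallel:}
\State \textbf{solve} (\ref{eq:fix}) for $z=x_m$ and announce the prices $r_{vm}$.
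\State each class $v$ contender \textbf{attempts} with probability $L/(c\,r_{vm})$.
\State \textbf{resolve} the attempts by a procedure that carries $cy$ at load $Ly$, where $y=s(x_m)/c$.
\State each user \textbf{samples} a uniformly random channel $l$ and \textbf{moves} to it with probability $\alpha[1-U_{vm}/U_{vl}]^+$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Evolutionary Equilibrium and Dynamics}

The mean dynamics of channel selection in Algorithm~\ref{alg:one} are
\begin{equation}
\dot x_{vm}=\frac\alpha M\sum_l\left(x_{vl}\pi^v_{lm}-x_{vm}\pi^v_{ml}\right),\label{eq:dyn}
\end{equation}
where $\pi^v_{ml}=[1-U_{vm}(x)/U_{vl}(x)]^+$.

\begin{thm}\label{thm:stable}
For every $\I$, $M$, $d$, $\omega$ and $b$, priced contention has a unique Nash equilibrium $x^*$. It satisfies (\ref{eq:ess}) for every $x\neq x^*$, with $\xi_v=\omega_v/R_v(x^*)$. It is also globally asymptotically stable under (\ref{eq:dyn}).
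\end{thm}

We prove this in Section~\ref{pf:stable}. To state the efficiency, define the \emph{load factor}
\[
\Lambda=\max\left\{1,\ \frac{\omega\cdot d}{M\max_{I\in\I}\omega(I)}\right\}.
\]

\begin{thm}\label{thm:eff}
The equilibrium of priced contention is $\beta$-efficient with
\[
\beta=\frac{c}{1+(L+\eta)/\Lambda}\geq\frac{c}{1+L+\eta}.
\]
\end{thm}

See Section~\ref{pf:eff} for the proof.

\subsection{Optimal Efficiency}

Let $\beta^*(\I)$ be the supremum of all $\beta$ for which some rate-blind rule has a $\beta$-efficient global ESS for all $M$, $d$, $\omega$ and $b$. The rule may depend on $M$ and $\omega$, and may use unlimited computation and coordination. Like every rule in Section~\ref{sec:model}, it has positive success probabilities. The next theorem is our main result.

\begin{thm}\label{thm:main}
For every interference structure $\I$,
\[
\kappa(\I)/2\ \leq\ \beta^*(\I)\ \leq\ \kappa(\I).
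\]
Over all structures, the infimum of $\beta^*/\kappa$ is $1/2$ and the supremum is $1$.

The upper bound also holds for channel-neutral rules that know the rates. If (\ref{eq:eff}) is required only for fixed plans, the upper bound holds with $\kappa/(1-1/e)$ in place of $\kappa$.
\end{thm}

The proof occupies Section~\ref{pf:main}. The last statement shows that the loss does not come from the scheduler's ability to reassign users in every slot. A globally stable mechanism already loses this much, up to a constant, against an ordinary frequency plan.

\section{Learning Mechanism for Channel Selection}\label{sec:learn}

Algorithm~\ref{alg:one} asks each user to know its own rates and the prices on other channels. Algorithm~\ref{alg:two} needs only the data that the user receives. We study its mean dynamics, in which the measured amounts are replaced by their expectations:
\begin{equation}
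x_{vm}(T+1)=x_{vm}(T)\frac{U_{vm}(x(T))}{R_v(x(T))}.\label{eq:learn}
\end{equation}

\begin{algorithm}[t]
\caption{Learning under Priced Contention}\label{alg:two}
\begin{algorithmic}[1]
\State each user \textbf{starts} with a positive probability for every channel.
\Loop{ over periods $T$, for each user in parallel:}
\State in each active slot, \textbf{draw} a channel from the current probabilities and contend as in Algorithm~\ref{alg:one}.
\State \textbf{reset} the probability of each channel to its share of the data received in this period.
\EndLoop
\end{algorithmic}
\end{algorithm}

We measure relative errors by $\phi(t)=t-1-\ln t$. This function is nonnegative and behaves like $(t-1)^2/2$ near $1$.

\begin{thm}\label{thm:learn}
Under priced contention, the dynamics (\ref{eq:learn}) converge to $x^*$ from every state with positive entries. From the uniform state $x_{vm}(0)=d_v/M$,
\[
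\sum_{T=0}^\infty\sum_v\frac{\omega_vd_v}{\omega\cdot d}\,
\phi\!\left(\frac{R_v(x(T))}{R_v(x^*)}\right)\leq\ln M.
\]
\end{thm}

Hence the mean error exceeds $\delta$ in at most $(\ln M)/\delta$ periods, regardless of $\I$, $d$ and $b$. The update is a form of proportional response. Our proof, in Section~\ref{pf:learn}, adapts the relative entropy argument for Fisher markets \cite{Zhang,BDX}.

\section{Performance in Specific Networks}\label{sec:cases}

\begin{cor}\label{cor:cases}
For arbitrary class-specific rates and any $\delta>0$, priced contention can be tuned so that its global ESS is $(\beta-\delta)$-efficient, with $\beta$ as follows.
\begin{enumerate}
\item[(a)] \emph{Many users}: $\beta=(1+\sqrt{\chi/\Lambda})^{-2}$ for every structure, if the load factor $\Lambda$ is known.
\item[(b)] \emph{Matroids}: $\beta=(1-1/e)/2>0.31$.
\item[(c)] \emph{Conflict graphs as in Lemma~\ref{lem:adm}(c)}: $\beta=(1-e^{-2})/(k+2)$. Unit disk graphs have $k=5$ and $\beta>0.12$.
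\item[(d)] \emph{Arbitrary structures}: $\beta=1/(4+4\sqrt n)$.
\end{enumerate}
On the other hand, for infinitely many $n$ there are conflict graphs with $\beta^*=O(\sqrt{(\ln n)/n})$.
\end{cor}

These values are derived in Section~\ref{pf:cases}. Part (a) covers the many-users regime studied in \cite{CH}. There, stability is asymptotically free, and the selection procedure is simple: a public random draw activates a feasible set, and backoff picks one user in each activated class.

In part (c), the attempts are resolved by random backoff followed by an independent coin toss. Equation (\ref{eq:fix}) for a class involves only classes within two hops of it.

\section{Conclusion}\label{sec:conc}

In a population model with Poisson contention, the stability result of \cite{CH} for random backoff extends exactly to matroids. Priced contention restores global evolutionary stability for every interference structure and all class-specific rates. The best efficiency that a stable rate-blind rule can guarantee is the correlation gap, up to a sharp factor of two.

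For general $\I$, our rule needs coordination on each channel, and we make no claim that it runs in polynomial time. Our convergence results concern mean dynamics, and they assume that the prices settle between channel updates. It remains open to treat noisy measurements with prices and users moving on one time scale, and to find the exact value of $\beta^*$ for a given structure.

\section{Appendix}\label{sec:app}

We write $S+v$ for $S\cup\{v\}$ and $|z|$ for $\sum_vz_v$. We use $1-e^{-t}\geq t/(1+t)$ for $t\geq0$. The set $K(z)$ is convex and compact. It is also downward closed, since a winner can be silenced at random.

\subsection{Proof of Theorem \ref{thm:matroid}}\label{pf:matroid}

Let $\rho(S)$ be the largest size of a feasible subset of $S$, and put $F(z)=F_{\one}(z)=\E\rho(A(z))$. For $b\equiv1$, the best fixed plan has total throughput $\max_x\sum_mF(x_m)$.

\emph{(i) implies (ii).} In a matroid, a class $v$ contender wins exactly when $v$ is outside the span of $H$. Given its backoff $\tau$, the set $H$ is distributed as $A(\tau z)$, where $z$ is the load. Differentiating a Poisson expectation gives
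\[
\partial_vF(z)=\E[\rho(A+v)-\rho(A)],\quad A=A(z).
\]
The vector of success probabilities is therefore
\begin{equation}
q(z)=\E_\tau[\nabla F(\tau z)].\label{eq:grad}
\end{equation}

As in \cite{DRY}, a second differentiation shows that $-\partial_u\partial_vF(z)$ is the probability that $u$ and $v$ lie outside the span of $A$ and that $A+u$ and $A+v$ have the same span. For fixed $A$, this is an equivalence relation on the classes outside the span. Thus, for any vector $h$,
\[
h^\top\nabla^2F(z)h=-\E\sum_Ch(C)^2\leq-e^{-|z|}\sum_{C\in\Pi}h(C)^2,
\]
where the first sum runs over the blocks of the relation, and $\Pi$ is the set of blocks for $A=\varnothing$.

The vector $q(z)$ depends only on the totals $z(C)$, $C\in\Pi$. Integrating along a segment and using (\ref{eq:grad}), we obtain
\[
(z-z')\cdot(q(z)-q(z'))\leq0,
\]
with equality only if $q(z)=q(z')$. For a Nash equilibrium $x^*$,
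\begin{align*}
(x^*-x)\cdot U(x)={}&(x^*-x)\cdot U(x^*)\\
&-\sum_mb_m(x_m-x^*_m)\cdot(q(x_m)-q(x^*_m)).
\end{align*}
The first term is nonnegative. The second, including its sign, is positive if $U(x)\neq U(x^*)$. This proves (\ref{eq:ess}) with $\xi\equiv1$.

\emph{(i) implies (iii), and the throughput bound.} Take $\lambda_{\max}=\infty$. By (\ref{eq:grad}), $z\cdot q(z)=F(z)$. For $b\equiv1$, the uniform state is a Nash equilibrium. By (U), the global ESS has the same total throughput $MF(d/M)$. This is optimal among fixed plans because $F$ is concave.

For common rates we argue as in \cite{Vetta}. Submodularity of $\rho$ gives
\[
|I|\leq\rho(A)+\sum_{v\in I}[\rho(A+v)-\rho(A)]
\]
for feasible $I$. Also $\nabla F(z)\leq q(z)$, since $\nabla F(\tau z)$ decreases in $\tau$. Hence every $s'_m\in P$ satisfies
\[
|s'_m|\leq(x^*_m+s'_m)\cdot q(x^*_m).
\]
Multiply by $b_m$ and sum over $m$. By (\ref{eq:sched}) and $U_{vm}(x^*)\leq R_v(x^*)$, the result is at most $2\sum_vd_vR_v(x^*)$.

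\emph{(ii) implies (i).} Suppose that $\I$ is not a matroid. The exchange property then fails for a pair with $|I\setminus I'|=1$ and $|I'\setminus I|=2$ \cite[Theorem 39.1]{Schrijver}. So there are a set $S$ and distinct $u,v,w\notin S$ with
\begin{equation}
\begin{aligned}
&S+u\in\I, &&S+v+w\in\I,\\
&S+u+v\notin\I, &&S+u+w\notin\I.
\end{aligned}\label{eq:minor}
\end{equation}

Take two channels, $b\equiv1$ and any $\sigma>0$. Let $d_u=3\sigma$, $d_v=d_w=2\sigma$, and $d_i=2Z$ for $i\in S$. Leave the other classes empty. Put $v$ and $w$ on channel $1$, and $u$ on channel $2$. Let the classes of $S$ play an equilibrium among themselves.

A contender of class $i\in S$ loses if $i\in H$, and wins if $H\subseteq S\setminus\{i\}$. So
\[
g(x_{im}+4\sigma)\leq q_{im}\leq g(x_{im}).
\]
One channel carries at least $Z$ of class $i$, and its payoff is at least that of the other channel. Since $g$ is strictly decreasing, both channels carry at least $Z-4\sigma$ of class $i$. Hence $S\subseteq H$ with probability tending to one as $Z\to\infty$. By (\ref{eq:minor}),
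\begin{align*}
q_{v1},q_{w1}&\to g(2\sigma),&q_{v2},q_{w2}&\to g(3\sigma),\\
q_{u2}&\to g(3\sigma),&q_{u1}&\to g(4\sigma).
\end{align*}
For large $Z$, this state is therefore a Nash equilibrium with $U_{v1}>U_{v2}$. Its mirror image is a Nash equilibrium with $U_{v1}<U_{v2}$. By (U), there is no global ESS.

\emph{(iii) implies (i).} Assume (\ref{eq:minor}) again, and put $W=S+u$. Take two channels, $d_i=2Z$ for $i\in W$, $d_v=d_w=2\ln2$, and no other users.

A subset of $W+v+w$ has $\rho\leq|W|$ unless it contains both $v$ and $w$, in which case $\rho\leq|W|+1$. Equality holds in each case if the subset contains $W$.

Under a channel-neutral rule, the uniform state is a Nash equilibrium. In that state, $v$ and $w$ are both present on a given channel with probability $1/4$. By (U), a global ESS has total throughput at most $2|W|+1/2$.

Now split $W$ evenly and put $v$ and $w$ on channel $1$. They are both present with probability $9/16$. The throughput of this plan tends to $2|W|+9/16$ as $Z\to\infty$, so (iii) fails for large $Z$. \qed

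\subsection{Proofs of Lemmas \ref{lem:adm} and \ref{lem:fix}}\label{pf:lemmas}

\emph{Lemma~\ref{lem:adm}(b).} Let $c=L/(L+\chi)$ and $y\in P$. The vector $c(y+\one/L)$ is a convex combination of $y$ and $\one/\chi$, so it lies in $P$. Draw a feasible set with these marginals, and serve each of its classes that is present. At load $Ly$, class $v$ carries
\[
c\,(y_v+1/L)(1-e^{-Ly_v})\geq cy_v.
\]
The case $L=1$ also shows that $\kappa>0$.

\emph{Lemma~\ref{lem:adm}(a).} This is the duality argument of \cite{CVZ}. If $\kappa y\notin K(y)$, a hyperplane separates them. Its normal $w$ can be taken nonnegative because $K(y)$ is downward closed. Then $\kappa\,w\cdot y>F_w(y)$, which contradicts Definition~\ref{def:gap}.

\emph{Lemma~\ref{lem:adm}(c).} The hypothesis gives $P\subseteq Q$. For $y\in Q$, the load $2y/k$ totals at most $2$ on each $N[v]$. Random backoff with $\lambda_{\max}=\infty$ then succeeds with probability at least $g(2)=(1-e^{-2})/2$.

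\emph{Lemma~\ref{lem:fix}.} Define
\[
\psi(s)=\frac Lc\,\omega\cdot s-\varepsilon\sum_j\ln(c-a_j\cdot s),
\]
so that $\partial_v\psi=\omega_vr_v$. On $\mathcal{S}$, its Hessian is at least $\varepsilon c^{-2}\sum_ja_ja_j^\top$, which is positive definite. Hence there is $\gamma>0$ such that
\begin{equation}
\sum_v\omega_v(s_v-\tilde s_v)(r_v(s)-r_v(\tilde s))\geq\gamma\|s-\tilde s\|^2\label{eq:mono}
\end{equation}
for all $s,\tilde s\in\mathcal{S}$.

The function $\sum_{v:z_v>0}\omega_vz_v\ln s_v-\psi(s)$ is strictly concave. It tends to $-\infty$ if some $a_j\cdot s\to c$, or if $s_v\to0$ for some $v$ with $z_v>0$. It therefore has a unique maximizer in $\mathcal{S}$. The optimality conditions are $z_v/s_v=r_v(s)$ when $z_v>0$, and $s_v=0$ when $z_v=0$. These are exactly (\ref{eq:fix}).

The Jacobian of $s\mapsto(s_vr_v(s))_v$ is
\[
\operatorname{diag}(r)\left(\mathrm{Id}+\operatorname{diag}\!\Big(\frac{s_v}{\omega_vr_v}\Big)\nabla^2\psi\right).
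\]
It is invertible on $\mathcal{S}$, because a product of two positive semidefinite matrices has nonnegative eigenvalues. Since $r>0$, the local inverse sends nonnegative $z$ to nonnegative $s$. It thus agrees with $s(z)$, which is therefore smooth up to the boundary. \qed

\subsection{Proof of Theorem \ref{thm:stable}}\label{pf:stable}

For a state $x$, write $s_{vm}=s_v(x_m)$ and $r_{vm}=r_v(s(x_m))$, so that $x_{vm}=s_{vm}r_{vm}$. In sums without a subscript, the indices $(v,m)$ are suppressed.

\emph{Existence.} Define
\[
\Phi(x)=\sum\omega x\left(1+\ln\frac br\right)-\sum_m\psi(s(x_m)).
\]
Since $\mathrm{d}x=s\,\mathrm{d}r+r\,\mathrm{d}s$,
\[
\mathrm{d}\Phi=\sum\omega\left[\Big(1+\ln\frac br\Big)\mathrm{d}x-s\,\mathrm{d}r-r\,\mathrm{d}s\right]
=\sum\omega\ln\frac br\,\mathrm{d}x.
\]
Thus $\partial\Phi/\partial x_{vm}=\omega_v\ln U_{vm}$, and any maximizer $x^*$ of $\Phi$ over the states is a Nash equilibrium. Starred symbols refer to $x^*$. The equilibrium condition reads
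\begin{equation}
b_{vm}\leq R^*_vr^*_{vm},\quad\text{with equality if }x^*_{vm}>0.\label{eq:nash}
\end{equation}

\emph{Evolutionary stability.} For every $(v,m)$, (\ref{eq:nash}) gives
\[
(x^*-x)\frac{U(x)}{R^*}\geq(x^*-x)\frac{r^*}{r}.
\]
Indeed, equality holds if $x^*>0$, and $x^*-x\leq0$ otherwise. Substituting $x=sr$ and $x^*=s^*r^*$ verifies the identity
\[
(x^*-x)\frac{r^*}r=\frac{s^*(r-r^*)^2}{r}+(s-s^*)(r-r^*)+x^*-x.
\]
Multiply by $\omega_v$ and sum. The terms $x^*-x$ cancel within each class. By (\ref{eq:mono}),
\[
\sum\frac{\omega}{R^*}(x^*-x)U(x)\geq\gamma\sum(s-s^*)^2.
\]
The right side is positive for $x\neq x^*$, since $s$ determines $x$. This proves (\ref{eq:ess}), and it rules out any other Nash equilibrium.

\emph{Convergence.} The vector field (\ref{eq:dyn}) is Lipschitz and preserves the compact set of states. Along its solutions,
\[
\dot\Phi=\frac\alpha M\sum_{v,m,l}\omega_vx_{vm}\pi^v_{ml}\ln\frac{U_{vl}}{U_{vm}}.
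\]
Every term is nonnegative, and all terms vanish only at a Nash equilibrium. So $\Phi(x^*)-\Phi(x)$ is a strict Lyapunov function on the whole state space. \qed

\subsection{Proof of Theorem \ref{thm:eff}}\label{pf:eff}

Let $s'$ satisfy (\ref{eq:sched}). By (\ref{eq:nash}),
\begin{equation}
\sum_v\omega_vd_v\frac{R'_v}{R^*_v}\leq\sum_m\sum_v\omega_vr^*_{vm}s'_{vm}.\label{eq:effa}
\end{equation}
Fix $m$ and put $t_j=a_j\cdot s^*_m$. Since $a_j\cdot s'_m\leq1$,
\[
\frac{a_j\cdot s'_m}{c-t_j}
=\frac{a_j\cdot s'_m}c\Big(1+\frac{t_j}{c-t_j}\Big)
\leq\frac1c\Big(a_j\cdot s'_m+\frac{t_j}{c-t_j}\Big).
\]
The choice of $\varepsilon$ gives $\varepsilon\sum_ja_j\cdot s'_m\leq\eta\,\omega\cdot s'_m$. By (\ref{eq:price}) and (\ref{eq:fix}),
\[
\varepsilon\sum_j\frac{t_j}{c-t_j}\leq\sum_v\omega_vs^*_{vm}r^*_{vm}=\omega\cdot x^*_m.
\]
Therefore
\[
\sum_v\omega_vr^*_{vm}s'_{vm}\leq\frac{(L+\eta)\,\omega\cdot s'_m+\omega\cdot x^*_m}{c}.
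\]
By (\ref{eq:sched}), $\sum_m\omega\cdot s'_m$ is at most both $\omega\cdot d$ and $M\max_I\omega(I)$. It is thus at most $\omega\cdot d/\Lambda$. Summing over $m$ in (\ref{eq:effa}) gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\emph{Lower bound.} Apply Theorems~\ref{thm:stable} and~\ref{thm:eff} to $(P,1,\kappa)$, and let $\eta\to0$.

\emph{A scheduler for many channels.} Fix $y\in P$ with positive entries, and suppose that $d\geq My$. Draw independent feasible sets $I_1,\dots,I_M$ with marginals $y$, and offer channel $m$ to the classes in $I_m$. Class $v$ receives a binomial number $N_v$ of offers, with mean $My_v$. Thin its active users to a Poisson number $Y_v$ with the same mean. Let them take $\min\{N_v,Y_v\}$ of the offers, chosen uniformly.

Both variables have variance at most $M$. By symmetry between the channels,
\begin{equation}
s'_{vm}=\frac{\E\min\{N_v,Y_v\}}{M}\geq y_v-\frac2{\sqrt M}.\label{eq:many}
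\end{equation}

\emph{Every positive state is an equilibrium for some rates.} Suppose that a rate-blind rule always has a $\beta$-efficient global ESS. Take any state $x$ with positive entries, and choose $b_{vm}=1/q_{vm}(x)$. Then $U(x)\equiv1$, so $x$ is a Nash equilibrium. By (U), the global ESS has $R_v=1$ for all $v$. Now (\ref{eq:eff}) gives
\begin{equation}
\frac{\omega\cdot d}{\beta}\geq\sum_m\sum_v\frac{\omega_vs'_{vm}}{q_{vm}(x)}.\label{eq:conv}
\end{equation}

Take $x_m=\ell_my$, with $\ell_m>0$ and $\sum_m\ell_m\geq M$. Feasibility of the rule gives
\[
\ell_m\sum_v\omega_vy_vq_{vm}(x)\leq F_\omega(\ell_my).
\]
By the Cauchy--Schwarz inequality,
\[
\sum_v\frac{\omega_vy_v}{q_{vm}(x)}\geq\frac{\ell_m(\omega\cdot y)^2}{F_\omega(\ell_my)}.
\]
Combining this with (\ref{eq:many}) and (\ref{eq:conv}), we get
\begin{equation}
\frac1\beta\geq\Big(1-\frac{2}{\sqrt M\min_vy_v}\Big)
\frac{1}{\sum_m\ell_m}\sum_m\frac{\ell_m\,\omega\cdot y}{F_\omega(\ell_my)}.\label{eq:master}
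\end{equation}

\emph{Upper bound.} Take $\ell_m=1$ and let $M\to\infty$. Then $\beta\leq F_\omega(y)/(\omega\cdot y)$. By continuity, positive $y$ and $\omega$ approach the infimum in Definition~\ref{def:gap}. Hence $\beta\leq\kappa$.

For a channel-neutral rule, take $b\equiv1$ and $x_m=y$. Then $q_{vm}(x)$ does not depend on $m$, so $x$ is a Nash equilibrium with $R_v=q_{vm}(x)$. Inequality (\ref{eq:conv}) follows again from (U), and the rest is unchanged.

For fixed plans, draw $I_1,\dots,I_M$ once and spread class $v$ evenly over its $N_v$ offered channels. A class with no offer stays silent. On each offered channel, class $v$ carries
\[
1-e^{-d_v/N_v}\geq(1-1/e)\min\{1,d_v/N_v\}.
\]
The expected carried load on channel $m$ is thus at least $(1-1/e)(y_v-1/\sqrt M)$. The right side of (\ref{eq:conv}) is linear in $s'$, so some draw achieves at least its expectation. This gives $\beta\leq\kappa/(1-1/e)$.

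\emph{The ratio $\beta^*/\kappa$ can approach $1$.} If $Y_1,\dots,Y_k$ are Poisson with mean $\mu$, then
\begin{equation}
\E\max_iY_i\leq\mu+\Big(\sum_i\E(Y_i-\mu)^2\Big)^{1/2}=\mu+\sqrt{k\mu}.\label{eq:max}
\end{equation}
Let $V$ consist of $k$ parts of size $p=k^4$, and call a set feasible if it lies in one part. Taking $y=\one/k$ and $w=\one$, (\ref{eq:max}) gives $\kappa\leq1/k+1/k^2$.

Here $\chi=k$. Theorems~\ref{thm:stable} and~\ref{thm:eff}, applied to Lemma~\ref{lem:adm}(b) with $L=\sqrt k$, give $\beta^*\geq(1+\sqrt k)^{-2}$. So $\beta^*/\kappa\to1$ as $k\to\infty$.

\emph{The ratio can approach $1/2$.} Let $k\geq10$, $p=k^4$ and $J=k^4p^2$. Arrange the classes in an array with $k$ rows, $J$ columns and $p$ classes in each cell. Call a set feasible if it lies in one column, or if it lies in one row and has at most $p$ elements.

We first bound $\kappa$ from below. Every $y\in P$ puts load at most $p$ on each row. Let $\theta=k^{-1/2}$, and call $v$ heavy if $y_v\geq\theta$ and light otherwise. We use two procedures.

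The first draws a feasible set with marginals $y$. A heavy class then carries
\[
y_v(1-e^{-y_v})\geq y_v/(1+\sqrt k).
\]

The second picks a uniformly random row, whose light contenders attempt with probability $1-\theta$. If there are at most $p$ attempts, it serves each attempt that is alone in its class. A given attempt meets another from its class with probability at most $\theta$. By Chebyshev's inequality, it meets $p$ or more other attempts with probability at most $1/(\theta^2p)\leq\theta$. A light class thus carries at least $y_v(1-3\theta)/k$.

Time sharing between the two procedures gives
\begin{equation}
\frac1\kappa\leq1+\sqrt k+\frac{k}{1-3\theta}=(1+o(1))k.\label{eq:kap}
\end{equation}

We now bound $\beta^*$ from above. Take $\omega=\one$ and $y=\one/J\in P$, so that $|y|=kp$. At load $\ell y$ with $\ell\leq k$, the expected number of pairs of contenders in a common column is $(\ell kp)^2/(2J)\leq1$. So the fullest column has at most $2$ contenders in expectation. Each row has a Poisson number of contenders with mean $\ell p$. Using (\ref{eq:max}),
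\[
F_{\one}(ky)\leq p+2,\qquad F_{\one}(y/k)\leq p/k+\sqrt p+2.
\]

In (\ref{eq:master}), set $\ell_m=k$ on $M/k$ channels and $\ell_m=1/k$ on the others. Then $M\leq\sum_m\ell_m\leq(1+1/k)M$. Letting $M\to\infty$ through multiples of $k$ gives
\[
\frac{1+1/k}{\beta^*}\geq\frac{kp}{p+2}+\frac{(1-1/k)\,p}{p/k+\sqrt p+2}=(2-o(1))k.
\]
Together with (\ref{eq:kap}) and the lower bound, this shows that $\beta^*/\kappa\to1/2$ as $k\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:learn}}\label{pf:learn}

We use the notation of Section~\ref{pf:stable}, with unstarred symbols referring to $x(T)$. Put
\[
D(T)=\sum\omega x^*\ln\frac{x^*}{x(T)}\geq0,
\]
with $0\ln0=0$. By (\ref{eq:nash}), $U=R^*r^*/r$ wherever $x^*>0$. So (\ref{eq:learn}) gives
\[
D(T)-D(T+1)=\sum\omega x^*\ln\frac{r^*}r-\sum_v\omega_vd_v\ln\frac{R_v}{R^*_v}.
\]

Since $\ln t\geq1-1/t$, the first sum is at least $\sum\omega(s^*r^*-s^*r)$. For the second, write $-\ln t=1-t+\phi(t)$. By (\ref{eq:nash}),
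\[
d_v\Big(1-\frac{R_v}{R^*_v}\Big)\geq\sum_m(s_{vm}r_{vm}-s_{vm}r^*_{vm}).
\]
The linear terms add up to $\sum\omega(s-s^*)(r-r^*)$. By (\ref{eq:mono}),
\[
D(T)-D(T+1)\geq\gamma\sum(s-s^*)^2+\sum_v\omega_vd_v\,\phi\Big(\frac{R_v}{R^*_v}\Big).
\]

The sum of the right side over $T$ is at most $D(0)<\infty$. Hence $s\to s^*$, and $x(T)\to x^*$ by (\ref{eq:fix}). From the uniform state, $D(0)\leq(\omega\cdot d)\ln M$. \qed

\subsection{Proof of Corollary \ref{cor:cases}}\label{pf:cases}

Each part applies Theorem~\ref{thm:eff} with small $\eta$. For (a), use Lemma~\ref{lem:adm}(b) with $L=\sqrt{\chi\Lambda}$. For (c), use Lemma~\ref{lem:adm}(c). For (b) and (d), it suffices by Lemma~\ref{lem:adm}(a) to bound $\kappa$.

For a matroid, $F_w$ is concave for every $w\geq0$ \cite[Lemma 4.2]{DRY}. At the indicator vector of a feasible set $I$, it equals $(1-1/e)w(I)$. Hence $\kappa\geq1-1/e$, which gives (b).

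For (d), let $y\in P$. Drawing a feasible set with marginals $y$ carries at least $y_v/(1+\sqrt n)$ for each class with $y_v\geq n^{-1/2}$. The other classes have total load at most $\sqrt n$. Serving one of their contenders uniformly at random carries at least
\[
y_v\,\frac{1-e^{-\sqrt n}}{\sqrt n}\geq\frac{y_v}{1+\sqrt n}
\]
for each of them. A fair coin between the two procedures gives $\kappa\geq1/(2+2\sqrt n)$.

For the last claim we use a standard example of a large correlation gap loss (cf.\ \cite{ADSY}). Take the complete $k$-partite conflict graph with parts of size $k\mu$, where $\mu=\lceil\ln k\rceil$, and let $y=\one/k$. The numbers $Y_i$ of contenders in the parts are Poisson with mean $\mu$. By Jensen's inequality,
\[
F_{\one}(y)\leq\ln\sum_i\E e^{Y_i}=\ln k+(e-1)\mu\leq e\mu.
\]
Since $|y|=k\mu$, we have $\beta^*\leq\kappa\leq e/k$, while $n=k^2\lceil\ln k\rceil$. \qed

\end{document}
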